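\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\rk}{\mathrm{rk}}
\newcommand{\Pd}{\Phi_{\mathrm{disc}}}
\newcommand{\Pc}{\Phi_{\mathrm{cont}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Minimax Regret for Resource Allocation\\ with Monotone Hidden States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision maker repeatedly divides $d$ types of budget among $K$ resources and sees only the reward of each resource. This reward is a known function of the allocation and of a hidden scalar state. It is Lipschitz in the allocation and monotone in the state, and need not be concave. Zuo and Joe-Wong obtained regret $\widetilde O(T^{2/3})$ for $d=1$ by discretization, and left open how much can be gained from what a reward says about the state. We determine the minimax regret, up to one logarithmic factor for each $d$. With one continuous budget of size $Q$ and Lipschitz constant $L\ge K/Q$, it is $\widetilde\Theta((LQ)^{3/7}(KT)^{4/7})$ for large $T$. With $d\ge2$ budgets, the exponent of $T$ is $(2d+1)/(3d+2)$. This stays below $2/3$ in every dimension, whereas the exponent of Lipschitz bandits tends to $1$. The upper bounds hold for arbitrary state sequences, and the lower bounds hold for i.i.d.\ states.
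\end{abstract}

\section{Introduction}

In many allocation problems the operator knows how the system works but does not see its current state. A base station knows the throughput that a given bandwidth yields at a given channel quality. A server knows the work that a given amount of processor time and memory completes at a given demand. Zuo and Joe-Wong~\cite{zuo} model such problems by a reward $f_k(a_k,X_k)$, where $a_k$ is the budget given to resource $k$ and $X_k$ is a random state. For a continuous budget and Lipschitz rewards, their algorithm treats the points of a grid as unrelated arms and has regret $\widetilde O(T^{2/3})$. They close by observing that a reward can carry information about $X_k$, and they ask for algorithms that use this information and for lower bounds.

We answer both questions for the class of known reward functions that are monotone in the state. In this class a reward locates the state in an interval. The interval may be long, and different allocations may cut the state space in different places, so the reward of one allocation need not determine that of another. We allow $d$ types of budget. The optimal exponents of $T$ are as follows.

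\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $d=1$ & $d=2$ & $d=3$ & all $d\ge 2$ & $d\to\infty$\\
\midrule
Lipschitz bandits \cite{zuo,kleinberg04,ksu} & $2/3$ & $3/4$ & $4/5$ & $(d+1)/(d+2)$ & $1$\\
Discrete, worst grid (Theorem~\ref{thm:dra}) & $3/5$ & $5/8$ & $7/11$ & $(2d+1)/(3d+2)$ & $2/3$\\
Continuous (Theorem~\ref{thm:cra}) & $4/7$ & $5/8$ & $7/11$ & $(2d+1)/(3d+2)$ & $2/3$\\
\bottomrule
\end{tabular}
\end{center}

Thus the information in the reward gives a polynomial improvement in every dimension and removes the curse of dimensionality from the exponent. Moreover, a single divisible budget is strictly easier in the worst case than an indivisible one. Our bounds also give the optimal dependence on $K$, $Q$ and $L$, at every horizon. For two subclasses, which include the example in~\cite{zuo}, we show that the regret falls to $\widetilde\Theta(\sqrt T)$.

We give two algorithms. FTRL-DRA writes each loss as an integral of threshold tests on the state, and shares observations between thresholds that are close in rank under its own current distribution. FTRL-CRA adds a step for $d=1$. It uses the fact that, at almost every allocation, the reward determines its own derivative with respect to the budget. All the lower bounds come from one family of staircase rewards.

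Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} states the problem. Sections~\ref{sec:dra} and~\ref{sec:cra} give the algorithms and theorems, and Section~\ref{sec:conclusion} lists open questions. The proofs are in the appendix.

\section{Related Work}\label{sec:related}

Regret of order $\sqrt T$ or better is known for allocation problems with more specific rewards. These include truncated linear success probabilities~\cite{lcs}, concave rewards with gradient feedback~\cite{fontaine}, and the censored model of~\cite{bachoc}. In the dark pool~\cite{darkpool} and newsvendor~\cite{huh} problems, censored sales reveal a gradient of a concave objective. Our Lemma~\ref{lem:derivative} extends that observation to every Lipschitz reward that is monotone in the state. The algorithms of~\cite{zuo} need neither knowledge of $f_k$ nor monotonicity. For general Lipschitz bandits the exponent $(d+1)/(d+2)$ is optimal~\cite{kleinberg04,ksu}.

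The closest model is that of Gupta, Joshi and Ya\u{g}an~\cite{latent}, where finitely many arms are known functions of one latent variable. Gupta et al.~\cite{correlated} exploit such correlations in resource allocation. These works reduce the number of arms that must be explored on a given instance. To our knowledge, they do not improve the worst-case exponent. Agarwal et al.~\cite{agnz} obtain $\widetilde O(\sqrt T)$ regret under censored or binary feedback, with polynomial dependence on the support size of the state. Posted pricing has a known monotone reward with one threshold per action, and its exponent is $2/3$~\cite{kl}. Our problem is also a partial monitoring game. Lattimore~\cite{lattimore} showed that infinite games can have any exponent in $[1/2,1]$, and found the exponent $4/7$ in a finite game under a different notion of regret.

We use several existing tools: entropic regularization over the marginals of a combinatorial action set~\cite{abl}, weighted entropy~\cite{multiscale}, and implicit exploration~\cite{kocak}. That totally ordered side observations cost only a logarithm is familiar from feedback graphs and one-sided feedback~\cite{alon,chaining}. Splitting a loss into a cell average and a local difference is related to the hierarchical estimators of~\cite{chaining,eldowa}, which receive more than one loss value per round. Our lower bound starts from a local perturbation of a distribution function, as in~\cite{kl}.

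\section{Problem Formulation}\label{sec:model}

\subsection{Offline Setting}

There are $K$ resources and $d$ types of budget, each of total size $Q$. An allocation $\bm a=(a_1,\dots,a_K)\in\cA^K$ is feasible if every coordinate of $\sum_k a_k$ is at most $Q$. The action space $\cA$ is either the grid $\cA_N=\{0,Q/N,\dots,Q\}^d$ or the cube $\cA_c=[0,Q]^d$. The setting of~\cite{zuo} is $d=1$. Resource $k$ has a reward function $f_k:\cA\times[0,1]\to[0,1]$, subject to two conditions. Throughout, $\|\cdot\|$ is the maximum norm.

\begin{condition}[Monotonicity in the state]\label{c:mono}
For all $k$ and $a$, the function $f_k(a,\cdot)$ is nondecreasing.
\end{condition}

\begin{condition}[Lipschitz continuity in the budget]\label{c:lip}
For all $k,a,b,x$, we have $|f_k(a,x)-f_k(b,x)|\le L\|a-b\|$.
\end{condition}

Condition~\ref{c:lip} is the assumption of~\cite{zuo}. Nonincreasing dependence on the state, as in their example $\max\{a-x,0\}$, is handled by replacing $x$ with $1-x$. We do not assume continuity in $x$, or monotonicity or concavity in $a$. Without any condition on the dependence on $x$, knowing $f_k$ would be no restriction, because the state could index an arbitrary Lipschitz function of $a$.

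Given state distributions $\bm D=(D_1,\dots,D_K)$, let $r(\bm a,\bm D)=\sum_k\E_{X\sim D_k}f_k(a_k,X)$. The offline problem is to maximize this over feasible $\bm a$, and $\mathrm{opt}(\bm D)$ denotes its value. We write
\[
q=Q/K,\qquad \lambda=LQ/K,
\]
and assume $\lambda\ge1$. This does not affect the exponents of $T$: when $\lambda<1$, our upper bounds for $\lambda=1$ still apply, and so do our lower bounds after the rewards are multiplied by $\lambda$.

\subsection{Online Setting}

The learner knows $f_1,\dots,f_K$ and the horizon $T$. In round $t$ it chooses a feasible $\bm a_t$ and observes $f_k(a_{k,t},x_{k,t})$ for each $k$. It observes nothing else. For a fixed sequence of states $\bm x=(x_{k,t})$, its regret is
\[
\Reg(T;\bm x)=\max_{\bm a\text{ feasible}}\sum_{t,k}f_k(a_k,x_{k,t})-\E\sum_{t,k}f_k(a_{k,t},x_{k,t}).
\]
When the states are independent with $x_{k,t}\sim D_k$, we use
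\[
\Reg(T;\bm D)=T\cdot\mathrm{opt}(\bm D)-\E\sum_t r(\bm a_t,\bm D)\ \le\ \E_{\bm x}\Reg(T;\bm x).
\]
We prove upper bounds on the first quantity and lower bounds on the second. Our rates are therefore minimax for both. The letter $C$ denotes a universal constant.

\section{Online Discrete Resource Allocation}\label{sec:dra}

Let $\cA=\cA_N$. As in~\cite{zuo}, a base arm is a pair $(k,a)$. Let $\cP$ be the convex hull of the incidence vectors of feasible allocations. A point $p\in\cP$ consists of the marginals $p_1,\dots,p_K$ of a random feasible allocation. We use the regularizer
\[
\Psi(p)=\sum_{k,a}\omega(a)\,p_k(a)\ln p_k(a),\qquad \omega(a)=1+\|a\|/q .
\]
The weights reflect the fact that few resources can receive much more than the equal share $q$.

To define the loss estimator, fix a resource and a round and drop their indices. Let $x$ be the state, $\ell(a)=1-f(a,x)$ the loss, $p$ the marginal, and $A\sim p$ the action played. A \emph{segment} is a set $[0,u]$ or $[0,u)$ with $u\in[0,1]$. Segments are totally ordered by inclusion. By Condition~\ref{c:mono}, $H(a,y)=\{x':f(a,x')\le y\}$ is a segment, and
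\[
\ell(a)=\int_0^1\I\{x\in H(a,y)\}\dd y .
\]
Let $\cH_b$ be the family of segments $\{x':f(b,x')\le y\}$ and $\{x':f(b,x')<y\}$ with $y\in[0,1]$. The reward $f(A,x)$ tells the learner which members of $\cH_A$ contain $x$.

Fix an integer $M\ge1$. The \emph{rank} of a segment $H$ is
\[
\rk(H)=\sum_a p(a)\int_0^1\I\{H(a,y)\subseteq H\}\dd y,
\]
and its \emph{bin} is $\lceil M\rk(H)\rceil\in\{0,\dots,M\}$. A \emph{witness} for $H$ is a segment $H'\subseteq H$ in the same bin. An action $b$ \emph{covers} $H$ if $\cH_b$ contains a witness for $H$. Let $c(H)$ be the probability that $A$ covers $H$. Set $Z(H)=1$ if some witness for $H$ in $\cH_A$ contains $x$, and $Z(H)=0$ otherwise. Our estimator is
\begin{equation}\label{eq:rank}
\hat\ell(a)=\int_0^1\frac{Z(H(a,y))}{c(H(a,y))+1/T}\dd y .
\end{equation}
It depends on $x$ only through the observed reward. The integral exists because the values of $y$ in any one bin form an interval, on which both $Z$ and $c$ are nondecreasing.

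\begin{algorithm}[ht]
\caption{FTRL-DRA}\label{alg:dra}
\begin{algorithmic}[1]
\STATE \textbf{Input}: reward functions, grid $\cA_N$, horizon $T$, target rate $\Phi\in[\sqrt T,T^{2/3}]$.
\STATE Set $\eta=1/\Phi$ and $M=\lceil T/\Phi\rceil$.
\FOR{$t=1,\dots,T$}
\STATE Let $p^t$ minimize $\sum_{t'<t}\langle p,\hat\ell^{t'}\rangle+\Psi(p)/\eta$ over $p\in\cP$.
\STATE Draw a feasible allocation $(A_1,\dots,A_K)$ with marginals $p^t$.
\STATE Play it, observe the rewards, and compute $\hat\ell^t_k$ from~\eqref{eq:rank} for each $k$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The polytope $\cP$ is a linear image of the unit flows in the layered graph whose nodes record a resource and the budget used so far. For fixed $d$, line 4 is therefore a convex program of size polynomial in $K$ and $N$, and line 5 samples a path from a flow. We treat this program and the one-dimensional integrals as computed exactly. Define
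\[
\Pd=\min\Big\{T^{2/3},\ \lambda^{\frac{d}{3d+2}}\,T^{\frac{2d+1}{3d+2}}\Big\}.
\]

\begin{theorem}\label{thm:dra}
For all $K,d,T\ge1$ and all $L,Q$ with $\lambda\ge1$, the following hold.
\begin{enumerate}
\item Under Conditions~\ref{c:mono} and~\ref{c:lip}, for every $N$ and $\bm x$, FTRL-DRA with $\Phi=\Pd$ satisfies
\[
\Reg(T;\bm x)\le Cd^2K\Pd\ln(2KNT).
\]
Under Condition~\ref{c:mono} alone, the same holds with $T^{2/3}$ in place of $\Pd$.
\item There are $N\le2KT$ and reward functions satisfying both conditions for which every algorithm has $\Reg(T;\bm D)\ge K\Pd/7680$ for some $\bm D$.
\end{enumerate}
\end{theorem}

Taking $K=d=1$ shows that any finite family of known payoffs that are monotone in one hidden scalar can be learned with regret $O(T^{2/3}\ln(|\cA|T))$. Up to this logarithm, no such problem is harder than posted pricing.

The exponent arises as follows. Replacing a segment by a witness can only lower the estimated loss. It errs only in the one bin that the state splits, which costs $1/M$ per round on average under $p$. Now divide the actions into about $g^d$ cells. In each bin, an action covers all but $O(\lambda/g)$ of the thresholds of any other action in its cell. This gives a second moment of order $g^d+\lambda M/g$, up to a logarithm. Minimizing $\sqrt{T(g^d+\lambda M/g)}+T/M$ gives the second term of $\Pd$.

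\section{Online Continuous Resource Allocation}\label{sec:cra}

Now let $\cA=\cA_c$. Theorem~\ref{thm:dra} depends on $N$ only logarithmically, so we can run FTRL-DRA on a very fine grid. This turns out to be optimal for $d\ge2$. For $d=1$, we improve the rate by sometimes playing between the grid points.

Let $d=1$, and let $y$ be a value taken by $f(u,\cdot)$. The set $\{x':f(u,x')=y\}$ is an interval. If it is a single point, let $\chi(u,y)$ be that point. Otherwise let $\chi(u,y)$ be its first rational point in a fixed enumeration. We write $\partial_af$ for the partial derivative in the first argument.

\begin{lemma}[The reward determines its derivative]\label{lem:derivative}
Under Conditions~\ref{c:mono} and~\ref{c:lip}, for every $x$ and almost every $u\in(0,Q)$,
\[
\partial_af(u,x)=\partial_af\big(u,\chi(u,f(u,x))\big).
\]
\end{lemma}

For an integer $g\ge\lambda$, partition $[0,Q]$ into $Kg$ intervals of length $\epsilon=q/g$, called cells, and set $\gamma=(L\epsilon)^2/2\le1/2$. Again fix a resource and a round. After drawing $A\sim p$, toss an independent coin $\zeta\in\{0,1\}$ of mean $\gamma$ and draw $U$ uniformly from the cell of $A$. \emph{Play $A$ if $\zeta=0$, and $\min\{A,U\}$ if $\zeta=1$.} This never increases an allocation, so the budget constraint holds in every round.

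For a cell $I$, a grid point $a\in I$ and $u\in I$, let
\[
p(I)=\sum_{b\in I}p(b),\qquad \tau(u)=\frac1{p(I)}\sum_{b\in I,\,b>u}p(b),\qquad w_a(u)=\I\{u<a\}-\tau(u).
\]
The estimator is
\begin{equation}\label{eq:probe}
\begin{split}
\hat\ell(a)={}&\frac{\I\{A\in I,\ \zeta=0\}}{(1-\gamma)p(I)}\,\ell(A)\\
&+\frac{\epsilon\,\I\{A\in I,\ \zeta=1,\ U<A\}}{\gamma\,p(I)\,\tau(U)}\Big(\ell'(U)w_a(U)+L|w_a(U)|\Big)-L\int_I|w_a(u)|\dd u ,
\end{split}
\end{equation}
where a term is zero when its indicator is zero. The derivative $\ell'(U)$ is needed only when $U$ is played, and Lemma~\ref{lem:derivative} then supplies it almost surely.

\begin{algorithm}[ht]
\caption{FTRL-CRA}\label{alg:cra}
\begin{algorithmic}[1]
\STATE \textbf{Input}: reward functions, $Q$, $L$, horizon $T$, target rate $\Phi\in[\sqrt T,T^{2/3}]$.
\STATE Set $N=\lceil LQT\rceil$.
\IF{$d=1$ and $\Phi=\lambda^{3/7}T^{4/7}$}
\STATE Run FTRL-DRA on $\cA_N$, replacing its line 6 by the rule above and~\eqref{eq:probe}, with $g=\lceil\Phi^2/T\rceil$.
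\ELSE
\STATE Run FTRL-DRA on $\cA_N$.
\ENDIF
\end{algorithmic}
\end{algorithm}

Define
\[
\Pc=\begin{cases}
\min\{T^{2/3},\ \lambda^{1/5}T^{3/5},\ \lambda^{3/7}T^{4/7}\}, & d=1,\\
\Pd, & d\ge2.
\end{cases}
\]

\begin{theorem}\label{thm:cra}
For all $K,d,T\ge1$ and all $L,Q$ with $\lambda\ge1$, the following hold.
\begin{enumerate}
\item Under Conditions~\ref{c:mono} and~\ref{c:lip}, for every $\bm x$, FTRL-CRA with $\Phi=\Pc$ satisfies
\[
\Reg(T;\bm x)\le Cd^2K\Pc\ln(2LQT).
\]
\item There are reward functions satisfying both conditions for which every algorithm has $\Reg(T;\bm D)\ge K\Pc/7680$ for some $\bm D$.
\end{enumerate}
\end{theorem}

For one budget the exponent is $2/3$ until $T=\lambda^3$, then $3/5$ until $T=\lambda^8$, and $4/7$ from then on. In the last regime, $K\Pc=(LQ)^{3/7}(KT)^{4/7}$.

For $K\ge2$, the exponents are unchanged if rewards must also be nondecreasing in the budget. Take a hard function $f$ for a single resource. Give resource $1$ the reward $f(a,x)+L\|a\|_1$ and the others the reward $L\|a\|_1$, and divide all rewards by $(d+1)(1+LQ)$. The regret is at least the single-resource regret divided by this constant.

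The hard reward functions are staircases in $x$ whose number of steps grows with $T$. Simpler functions allow smaller regret. Call $y$ a \emph{plateau value} of $f(a,\cdot)$ if it is taken at more than one state.

\begin{theorem}\label{thm:root}
In addition to Conditions~\ref{c:mono} and~\ref{c:lip}, impose one of the following.
\begin{enumerate}
\item[(a)] $d=1$ and every $f_k(a,\cdot)$ has at most $m$ plateau values, where $m\ge2$. In this case put $\kappa=m\lambda$.
\item[(b)] $d$ is arbitrary and every $f_k(a,\cdot)$ is $\kappa$-Lipschitz, where $\kappa\ge1$.
\end{enumerate}
Let $\Phi=\min\{\Pc,\sqrt{\kappa T}\}$. Then FTRL-CRA has $\Reg(T;\bm x)\le Cd^2K\Phi\ln^2(2LQT)$ for every $\bm x$. In each class there are reward functions for which every algorithm has $\Reg(T;\bm D)\ge K\Phi/7680$ for some $\bm D$.
\end{theorem}

For instance, with one budget, every reward that is strictly increasing in the state between a floor and a cap has regret $\widetilde O(\sqrt{LQKT})$, without any concavity.

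\section{Conclusion and Future Work}\label{sec:conclusion}

We determined the minimax regret of resource allocation with known rewards that are Lipschitz in the budget and monotone in a hidden state. For continuous budgets its exponent is $4/7$ when $d=1$ and $(2d+1)/(3d+2)$ when $d\ge2$. Stochastic and adversarial states have the same rates.

Both algorithms use the exact reward and the exact reward function. It would be useful to know how the rates change under measurement noise or a small error in the model. Other open questions are the rates for rewards with several monotone pieces, the analogue of Theorem~\ref{thm:root}(a) for $d\ge2$, and whether the remaining logarithm is necessary.

\clearpage
\appendix
\section*{Appendix}

We write $h_T=\sum_{i=1}^T1/i\le1+\ln T$ and $n=\Phi^2/T$. Every target rate in the theorems lies in $[\sqrt T,T^{2/3}]$, so $1\le n\le T^{1/3}$.

\section{Proof of the Upper Bound in Theorem~\ref{thm:dra}}

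The first lemma is the usual analysis of follow-the-regularized-leader, applied to our weights. It serves both algorithms.

\begin{lemma}\label{lem:ftrl}
Let $0<\eta\le1$ and $B=(K+1)|\cA_N|$. Suppose that for each resource and round, conditionally on the past,
\begin{enumerate}
\item[(E1)] $\hat\ell(a)\ge-1$ and $\E\hat\ell(a)\le\ell(a)$ for all $a\in\cA_N$;
\item[(E2)] the expected loss of the action played is at most $\sum_ap(a)\E\hat\ell(a)+\alpha$;
\item[(E3)] $\sum_ap(a)\E[\hat\ell(a)^2]/\omega(a)\le V$.
\end{enumerate}
Then the regret against any feasible allocation in $\cA_N^K$ is at most
$K\big((d+2)\eta^{-1}\ln B+\eta VT+\alpha T\big)$.
\end{lemma}

\begin{proof}
Let $F_t$ be the objective in line 4 of Algorithm~\ref{alg:dra}. Every base arm belongs to a feasible allocation, so $\cP$ contains a strictly positive point. Since $z\ln z$ has slope $-\infty$ at $0$, the minimizer $p^t$ is strictly positive. First-order optimality gives $F_t(p)\ge F_t(p^t)+D(p,p^t)/\eta$ on $\cP$, where
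\[
D(p,p^t)=\sum\omega\big(p\ln(p/p^t)-p+p^t\big)
\]
and sums run over base arms. Minimizing over all nonnegative vectors, we get
\begin{align*}
F_{t+1}(p^{t+1})-F_t(p^t)&\ge\min_{p\ge0}\big\{\langle p,\hat\ell^t\rangle+D(p,p^t)/\eta\big\}
=\sum\frac{\omega p^t}{\eta}\big(1-e^{-\eta\hat\ell^t/\omega}\big)\\
&\ge\langle p^t,\hat\ell^t\rangle-\eta\sum p^t(\hat\ell^t)^2/\omega ,
\end{align*}
because $e^{-z}\le1-z+z^2$ for $z\ge-1$. Let $p^*$ be the incidence vector of the comparator, so that $\Psi(p^*)=0$. Summing over $t$ and using $F_{T+1}(p^{T+1})\le F_{T+1}(p^*)$ gives
\[
\sum_t\langle p^t-p^*,\hat\ell^t\rangle\le-\Psi(p^1)/\eta+\eta\sum_t\sum p^t(\hat\ell^t)^2/\omega .
\]
Every feasible allocation has $\sum_k\omega(a_k)\le K+dQ/q=(d+1)K$. Also $\omega\le K+1$ and $z\ln(1/z)\le z\ln B+1/B$. Hence $-\Psi(p^1)\le(d+1)K\ln B+K\le(d+2)K\ln B$. Take expectations and apply (E1)--(E3).
\end{proof}

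Fix a resource and a round. Let $\mu$ be the product of $p$ and Lebesgue measure on $\cA_N\times[0,1]$. For a nonnegative function $v$ on $\cA_N$, put
\[
W(v)=\int\frac{v(a)}{c(H(a,y))+1/T}\dd\mu(a,y).
\]

\begin{lemma}\label{lem:moments}
Under Condition~\ref{c:mono}, the estimator~\eqref{eq:rank} satisfies (E1)--(E3) for any $\alpha\ge1/M+W(1)/T$ and $V\ge W(1/\omega)$.
\end{lemma}

\begin{proof}
A witness is a subset of $H$, so
\begin{equation}\label{eq:Z}
0\le Z(H)\le\I\{A\text{ covers }H\}\,\I\{x\in H\}.
\end{equation}
This gives (E1). With Jensen's inequality it also gives $\E[\hat\ell(a)^2]\le\int_0^1(c(H(a,y))+1/T)^{-1}\dd y$, which proves (E3).

Call $(a,y)$ \emph{bad} if $x\in H(a,y)$ but some segment in the same bin omits $x$. For all other pairs, the second inequality in~\eqref{eq:Z} is an equality at $H=H(a,y)$. Therefore
\[
\sum_ap(a)\big(\ell(a)-\E\hat\ell(a)\big)\le\mu(\text{bad})+W(1)/T .
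\]
It remains to show that $\mu(\text{bad})\le1/M$. Let $O=\{(a,y):x\notin H(a,y)\}$ and $z=\mu(O)$. Every segment that omits $x$ has rank at most $z$. Thus
\[
S=\{(a,y):\rk(H(a,y))\le z+1/M\}
\]
contains both $O$ and the bad pairs, and these two sets are disjoint.

Each section $S_a=\{y:(a,y)\in S\}$ is an initial interval of $[0,1]$. Choose $y_a$ in each nonempty $S_a$. The largest of the segments $H(a,y_a)$ has rank at least $\sum_ap(a)y_a$, so this sum is at most $z+1/M$. Letting $y_a$ tend to $\sup S_a$ gives $\mu(S)\le z+1/M$, as required.
\end{proof}

\begin{lemma}\label{lem:W}
Under Condition~\ref{c:mono}, $W(1/\omega)\le W(1)\le(M+1)h_T$. If Condition~\ref{c:lip} also holds, then for every integer $g\ge1$,
\[
W(1/\omega)\le2g^d+4\lambda(M+1)h_T/g .
\]
\end{lemma}

\begin{proof}
Draw $b_1,\dots,b_T$ independently from $p$. Let $e_i$ be the Lebesgue measure of the set of $y\in[0,1]$ such that none of $b_1,\dots,b_{i-1}$ covers $H(b_i,y)$. Then $\E[v(b_i)e_i]=\int v\,(1-c)^{i-1}\dd\mu$. Since $(1-c)^T\le1/(1+Tc)$, we have $\sum_{i=1}^T(1-c)^{i-1}\ge1/(c+1/T)$. Hence
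\begin{equation}\label{eq:sample}
W(v)\le\E\sum_{i=1}^Tv(b_i)\,e_i .
\end{equation}

Let $R_i$ be the number of bins that contain a segment $H(b_i,y)$ covered by none of $b_1,\dots,b_{i-1}$. Fix a bin. Among the first $i$ samples, at most one sample $b_j$ has a segment $H(b_j,y)$ in this bin that none of the other $i-1$ covers. Indeed, if two samples had such segments, the smaller segment would be a witness for the larger. By exchangeability, the bin is counted in $R_i$ with probability at most $1/i$. Thus
\begin{equation}\label{eq:records}
\E\sum_iR_i\le(M+1)h_T .
\end{equation}
Since $e_i\le\min\{1,R_i\}$, the first claim follows.

Now assume Condition~\ref{c:lip} and let $\delta=L\|a-b\|$. If $y'\ge y+2\delta$, then
\[
H(a,y)\subseteq H(b,y+\delta)\subseteq H(a,y').
\]
If the outer segments share a bin, the middle one lies in it too, and $b$ covers $H(a,y')$. So in each bin, the values of $y$ for which $b$ does not cover $H(a,y)$ form a set of diameter at most $2\delta$. Consequently
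\begin{equation}\label{eq:near}
e_i\le2LR_i\min_{j<i}\|b_i-b_j\|\qquad(i\ge2).
\end{equation}

For $j\ge0$, define \emph{shell} $j$ as $\{a:2^j\le\omega(a)<2^{j+1}\}$. It lies in $[0,2^{j+1}q]^d$, so we can split it into at most $g^d$ parts of diameter at most $2^{j+1}q/g$. The samples that are the first in their part contribute at most $\sum_j2^{-j}g^d\le2g^d$ to $\sum_ie_i/\omega(b_i)$. By~\eqref{eq:near}, any other sample contributes at most $4\lambda R_i/g$. Now apply~\eqref{eq:sample} and~\eqref{eq:records}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dra}, part 1]
We have $M+1\le3T/\Phi\le3\Phi$. By Lemmas~\ref{lem:moments} and~\ref{lem:W}, we may take $\alpha T=4\Phi h_T$. Since $\eta T=\Phi/n$, Lemma~\ref{lem:ftrl} bounds the regret by
\begin{equation}\label{eq:master}
K\Phi\big((d+2)\ln B+V/n+4h_T\big).
\end{equation}
If $\Phi=T^{2/3}$, then $T/\Phi=n$. The first claim of Lemma~\ref{lem:W} then allows $V=3nh_T$, without Condition~\ref{c:lip}.

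Otherwise $n=(\lambda^2T)^{d/(3d+2)}$, that is, $\lambda\sqrt T=n^{3/2+1/d}$. Take $g=\lfloor n^{1/d}\rfloor\ge n^{1/d}/2$. The second claim allows
\[
V=2n+24\lambda\sqrt{T/n}\;n^{-1/d}h_T=2n+24nh_T .
\]
In both cases the result follows from $\ln B=O(d\ln(2KN))$.
\end{proof}

\section{Proofs of the Upper Bounds in Theorems~\ref{thm:cra} and~\ref{thm:root}}

\begin{proof}[Proof of Lemma~\ref{lem:derivative}]
Lipschitz functions are differentiable almost everywhere. So for almost every $u\in(0,Q)$, the function $f(\cdot,x)$ and all the functions $f(\cdot,x')$ with rational $x'$ are differentiable at $u$. Fix such a $u$ and put $x'=\chi(u,f(u,x))$. Either $x'=x$ or $x'$ is rational. By Condition~\ref{c:mono}, the difference $f(\cdot,x')-f(\cdot,x)$ is everywhere nonnegative or everywhere nonpositive. It vanishes at $u$. Hence it has an interior extremum at $u$, and its derivative there is zero.
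\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cra}, part 1]
Rounding the comparator down to $\cA_N$ keeps it feasible and costs at most $KT\cdot LQ/N\le K$ in total. By Theorem~\ref{thm:dra}, it remains to treat the case $d=1$, $\Phi=\lambda^{3/7}T^{4/7}$. Here $n=\lambda^{6/7}T^{1/7}$. From $n\le T^{1/3}$ we get $\lambda\le T$. Hence $\lambda\le n\le g\le2n$ and $L\epsilon=\lambda/g\le1$. We check (E1)--(E3) for~\eqref{eq:probe}.

\emph{(E1).} The first two terms of~\eqref{eq:probe} are nonnegative and the third lies in $[-1,0]$. On the event $\{A\in I,\zeta=1,U<A\}$, the variable $U$ has sub-probability density $\gamma p(I)\tau(u)/\epsilon$. Where $\tau(u)=0$ we also have $w_a(u)=0$, since $p(a)>0$. Therefore
\[
\E\hat\ell(a)=\sum_{b\in I}\frac{p(b)}{p(I)}\ell(b)+\int_I\ell'(u)w_a(u)\dd u=\ell(a).
\]
The last equality follows by averaging $\ell(a)-\ell(b)=\int_I\ell'(u)(\I\{u<a\}-\I\{u<b\})\dd u$ over $b$.

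\emph{(E2).} The action played differs from $A$ with probability at most $\gamma$, and by at most $\epsilon$. So we may take $\alpha=\gamma L\epsilon$, and $\alpha T\le T\lambda^3/n^3=\Phi$.

\emph{(E3).} The first two terms of~\eqref{eq:probe} are supported on disjoint events. By the signs noted above, $\hat\ell(a)^2$ is at most the sum of their squares plus $1$. Also $\sum_{a\in I}p(a)w_a(u)^2=p(I)\tau(u)(1-\tau(u))$. Hence
\[
\sum_{a\in I}p(a)\E[\hat\ell(a)^2]\le\frac1{1-\gamma}+\frac{4L^2\epsilon}{\gamma}\int_I(1-\tau(u))\dd u+1\le2+8+1 .
\]
On the $j$th cell, counted from $0$, we have $\omega\ge1+j/g$. Since $\sum_{j=0}^{Kg-1}(1+j/g)^{-1}\le1+g\ln(K+1)$, we may take $V=11(1+2n\ln(K+1))$.

Lemma~\ref{lem:ftrl} now gives the bound~\eqref{eq:master} with $V/n=O(\ln(2K))$. Finally $K\le LQ$, so $\ln(2KNT)=O(\ln(2LQT))$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:root}]
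By Theorem~\ref{thm:cra} we may assume $\Phi=\sqrt{\kappa T}<\Pc$. Then $n=\kappa$ and the algorithm uses~\eqref{eq:rank}. Rounding again costs at most $K$. By~\eqref{eq:master}, it suffices to prove $W(1/\omega)=O(\kappa h_T\ln(2K))$.

\emph{Case (a).} Suppose that $b$ does not cover $H=H(a,y)$, and let $\delta=L\|a-b\|$. Every segment is its own witness, so $H\notin\cH_b$. In particular $H\ne\emptyset$. Put $y_0=\sup_{x'\in H}f(b,x')$. Then
\[
\{f(b,\cdot)<y_0\}\subsetneq H\subsetneq\{f(b,\cdot)\le y_0\}.
\]
Thus there are $x_1\in H$ and $x_2\notin H$ with $f(b,x_1)=f(b,x_2)=y_0$. So $y_0$ is a plateau value of $f(b,\cdot)$, and
\[
y_0-\delta\le f(a,x_1)\le y<f(a,x_2)\le y_0+\delta .
\]
In the notation of Lemma~\ref{lem:W}, it follows that $e_i\le2mL\min_{j<i}|b_i-b_j|$ for $i\ge2$.

For each sample in shell $j$ other than the first, consider its distance to the nearest earlier sample in that shell. If $l$ of these distances are at least $\Delta$, then those $l$ samples and the first one are pairwise at least $\Delta$ apart, so $l\Delta\le2^{j+1}q$. The distances therefore sum to at most $2^{j+1}qh_T$. Hence shell $j$ contributes at most $2^{-j}+4m\lambda h_T$ to $\sum_ie_i/\omega(b_i)$. There are at most $\log_2(2K+2)$ nonempty shells, and~\eqref{eq:sample} gives the claim.

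\emph{Case (b).} If $y<f(a,0)$ or $y\ge f(a,1)$, then $H(a,y)$ is $\emptyset$ or $[0,1]$, which every action covers. These pairs contribute at most $1$ to $W(1)$. For the others, substitute $y=f(a,x')$. Whenever $\partial_xf(b,x')>0$, we have $H(b,f(b,x'))=[0,x']$. So $c([0,x'])\ge\sum_bp(b)\partial_xf(b,x')/\kappa$ for almost every $x'$, and
\[
W(1/\omega)\le W(1)\le1+\int_0^1\frac{\sum_ap(a)\partial_xf(a,x')}{c([0,x'])+1/T}\dd x'\le1+\kappa .\qedhere
\]
\end{proof}

\section{Proofs of the Lower Bounds}

We build $J$ peaks, each of which pays a staircase function of the state with $s$ steps. The staircases are uniformly close, as Condition~\ref{c:lip} requires, but their thresholds interlace. This makes the peaks as hard to compare as $J$ unrelated arms. Actions between the peaks reveal more but also cost more. The last inequality in~\eqref{eq:constraints} ensures that they do not help.

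\begin{lemma}\label{lem:lower}
Let $s\ge1$ and $J\ge2$ be integers such that
\begin{equation}\label{eq:constraints}
J\le(2\lambda s)^d,\qquad s^2J^3\le100T,\qquad s^6J\le100T .
\end{equation}
There is a function $f$ on $\cA_c\times[0,1]$ satisfying Conditions~\ref{c:mono} and~\ref{c:lip} such that, with $f_1=\dots=f_K=f$, every algorithm has
\[
\Reg(T;\bm D)\ge K\sqrt{JT}/3840
\]
for some $\bm D$. We can arrange either that each $f(a,\cdot)$ takes at most $2s$ values, or that each is $(J+1)/12$-Lipschitz. On the action space $\cA_N$ with $N=K\lceil J^{1/d}\rceil$, the same bound holds without the last inequality in~\eqref{eq:constraints}.
\end{lemma}

\begin{proof}
Put
\[
g=\lceil J^{1/d}\rceil\le3\lambda s,\qquad\rho=\frac q{4g},\qquad\delta=\frac1{12s},\qquad\xi=\frac s{40}\sqrt{\frac JT}.
\]
The three inequalities in~\eqref{eq:constraints} give, in order, $\delta/\rho\le L$, $\xi\le1/(4J)$ and $\xi\le1/s^2$.

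\emph{State distributions.} Identify the pairs $(l,v)\in\{1,\dots,s\}\times\{0,\dots,J\}$, in lexicographic order, with equally spaced points from $0$ to $1$. Under $D^0$, the coordinates $l$ and $v$ are independent, with
\[
\Pr\{l=j\}=\pi_j=\frac{\min\{j,s+1-j\}^2}{\Sigma},\qquad
\Pr\{v=j\}=\frac1{2(J+1)}+\frac14\,\I\{j\in\{0,J\}\}.
\]
Here $\Sigma$ is the normalizing constant. Since $\sum_{j=1}^s\min\{j,s+1-j\}\ge s(s+2)/4$, the Cauchy--Schwarz inequality gives $\Sigma\ge s(s+2)^2/16$.

For $i=1,\dots,J$, let $B_i=\I\{v\ge i\}$ and let $\beta_i$ be its mean under $D^0$. Define $D^i$ by moving mass $\xi$ from $i-1$ to $i$ in the law of $v$, keeping $l$ independent. This is possible because $\xi\le1/(2(J+1))$. It raises the mean of $B_i$ by $\xi$ and leaves the mean of every other $B_j$ unchanged. All these means lie in $[1/4,3/4]$.

\emph{Reward function.} Choose distinct centers $z_1,\dots,z_J\in\{0,q/g,\dots,(g-1)q/g\}^d$. Call $\{a:\|a-z_i\|\le\rho\}$ \emph{core} $i$ and $\{a:\rho<\|a-z_i\|<2\rho\}$ \emph{ring} $i$. These $2J$ sets are disjoint. Let
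\[
\phi_i(a)=\big(1-\|a-z_i\|/\rho\big)_+,\qquad\theta_i(a)=\min\big\{1,(2-\|a-z_i\|/\rho)_+\big\},
\]
and define
\[
f(a,(l,v))=\delta\Big(l+\sum_{i=1}^J\big[\phi_i(a)+\theta_i(a)(B_i-\beta_i)\big]\Big).
\]
For each $a$, at most one summand is nonzero, so $0\le f\le\delta(s+2)\le1$. Since $0\le\theta_i\le1$, the quantity $l+\theta_iB_i$ is nondecreasing in the lexicographic order. This gives Condition~\ref{c:mono}.

The function $\phi_i$ varies only in the core, and $\theta_i$ only in the ring. So each summand is $1/\rho$-Lipschitz in $a$. The summands vanish outside disjoint open balls, so their sum is also $1/\rho$-Lipschitz. This gives Condition~\ref{c:lip}.

Extend $f(a,\cdot)$ to $[0,1]$ either as a step function or by linear interpolation. Both extensions preserve the two conditions. The first takes at most $2s$ values. Values at consecutive points differ by at most $\delta$, so the second has slope at most $\delta s(J+1)=(J+1)/12$.

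\emph{Gaps.} Under $D^0$, the mean reward is $\delta(\E l+\sum_j\phi_j(a))$. Every center is optimal, and every action in a ring has gap $\delta$. Under $D^i$, the mean increases by $\delta\xi\theta_i(a)$. Then $z_i$ is optimal, and every action outside core $i$ has gap at least $\delta\xi$.

\emph{Information.} We bound the divergence $\mathrm{KL}(P\|P')$, where $P$ and $P'$ are the laws of one reward under $D^0$ and $D^i$. We use $\mathrm{KL}(P\|P')\le\sum(P-P')^2/P'$ and the data processing inequality.
\begin{itemize}
\item Outside core $i$ and ring $i$, the reward depends only on $l$ and on at most one $B_j$ with $j\ne i$. The divergence is zero.
\item In ring $i$, the reward is a function of $(l,B_i)$. The divergence is at most $\xi^2/(3/16)\le6\xi^2$.
\item In core $i$, we have $\theta_i=1$, so the reward is a function of $l+B_i$. If $B_i$ has mean $\beta$, this sum equals $j$ with probability $(1-\beta)\pi_j+\beta\pi_{j-1}$, where $\pi_0=\pi_{s+1}=0$. The divergence is at most
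\[
4\xi^2\sum_{j=1}^{s+1}\frac{(\pi_j-\pi_{j-1})^2}{\pi_j+\pi_{j-1}}
\le8\xi^2\sum_{j=1}^{s+1}\big(\sqrt{\pi_j}-\sqrt{\pi_{j-1}}\big)^2
\le\frac{8\xi^2(s+1)}{\Sigma}\le\frac{128\xi^2}{s^2}.
\]
\end{itemize}

\emph{One resource.} Consider any randomized learner for a single resource, with actions in $[0,Q]^d$. Give $D^0$ prior probability $1/2$ and each other $D^i$ probability $1/(2J)$. We show that the Bayes regret is at least $\delta\xi T/8$.

Let $T_i$ and $S_i$ count the plays in core $i$ and ring $i$. Let $\mathbb P_i$ and $\E_i$ refer to the history under $D^i$. If $\sum_i\E_0S_i>\xi T$, the regret under $D^0$ exceeds $\delta\xi T$, and we are done. Otherwise the chain rule gives
\[
\frac1J\sum_{i=1}^J\mathrm{KL}(\mathbb P_0\|\mathbb P_i)
\le\frac{\xi^2}J\sum_{i=1}^J\Big(\frac{128}{s^2}\E_0T_i+6\,\E_0S_i\Big)
\le\frac{134\,\xi^2T}{Js^2}=\frac{134}{1600}<\frac18 .
\]
This is the only use of $\xi\le1/s^2$. The grid $\cA_{Kg}$ has spacing $4\rho$, contains the centers and meets no ring. On that grid $S_i=0$, so the inequality $\xi\le1/s^2$ is not needed.

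By the inequalities of Pinsker and Jensen,
\[
\frac1J\sum_i\E_iT_i\le\frac1J\sum_i\E_0T_i+\frac T4\le\frac{3T}4 .
\]
The average regret under $D^1,\dots,D^J$ is therefore at least $\delta\xi T/4$. So the Bayes regret is at least $\delta\xi T/8=\sqrt{JT}/3840$.

\emph{$K$ resources.} Draw $D_1,\dots,D_K$ independently from this prior. All centers lie in $[0,q]^d$, so giving every resource an optimal center is feasible. Hence the regret is the sum of the $K$ single-resource regrets. For each $k$, the allocation algorithm together with a simulation of the other $K-1$ resources is a randomized single-resource learner. Each of the $K$ terms thus has Bayes expectation at least $\sqrt{JT}/3840$, and some $\bm D$ attains the stated bound.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems~\ref{thm:dra}, \ref{thm:cra} and~\ref{thm:root}]
Let $\Phi$ be the rate in the theorem, and recall that $n=\Phi^2/T$. Choose
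\[
J=\max\{2,\lfloor n/2\rfloor\}\ge n/4,\qquad s=\big\lceil J^{1/d}/(2\lambda)\big\rceil .
\]
Then $K\sqrt{JT}/3840\ge K\Phi/7680$, so it suffices to check the hypotheses of Lemma~\ref{lem:lower}. The first inequality in~\eqref{eq:constraints} holds by the choice of $s$. If $s=1$, the other two follow from $J\le2T^{1/3}$.

Suppose $s\ge2$. Then $J^{1/d}>2\lambda\ge2$, so $J\le n/2$ and $s\le J^{1/d}/\lambda$. Since $\Phi\le\Pd$, we have $n\le(\lambda^2T)^{d/(3d+2)}$, and hence
\[
s^2J^3\le n^{(3d+2)/d}/\lambda^2\le T .
\]
As $K\lceil J^{1/d}\rceil\le KJ\le2KT$, this completes the proof of Theorem~\ref{thm:dra}.

For continuous budgets we also need the last inequality in~\eqref{eq:constraints}. If $d\ge2$, then $s^2\le J$, so $s^6J\le s^2J^3\le T$. If $d=1$, then $\Phi\le\lambda^{3/7}T^{4/7}$ gives $s^6J\le n^7/\lambda^6\le T$. This completes the proof of Theorem~\ref{thm:cra}.

In Theorem~\ref{thm:root} we have, in addition, $n\le\kappa$. In case (a), either $s=1$ or $s\le J/\lambda\le m/2$. So the step extension has at most $2s\le m$ plateau values. In case (b), the linear extension has slope at most $(J+1)/12\le\kappa$.
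\end{proof}

\end{document}
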